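# A Width-Independent, Parallel, and Dynamic Solver for Positive SDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to maintain approximate solutions to packing and covering semidefinite programs (positive SDPs) while the input changes.

For positive LPs, monotone updates can be handled in polylogarithmic amortized time [6]. For positive SDPs this was known only with a single constraint, where the task is to track the top eigenvector of a decreasing matrix [1]. The LP algorithms depend on monotonicity and stability properties of exponential weights which, as Allen-Zhu, Lee and Orecchia [2] pointed out, fail for matrices.

In this paper, we maintain $(1+\varepsilon)$-approximate primal and dual solutions to a general positive SDP while constraints are inserted and constraint matrices decrease in the Loewner order. The amortized work per nonzero of the input is polylogarithmic for constant $\varepsilon$, and every batch of updates is processed in polylogarithmic depth. Up to logarithmic factors, the whole update sequence costs as much as one call to the static solver analyzed in [2]. We also show that the direction of the updates matters. If an $m\times m$ matrix increases, tracking its top eigenvalue within 2% requires $\Omega(\sqrt m)$ matrix-vector products with the initial matrix.

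---

# 1 Introduction

Width-independent SDP solvers are a basic tool for nearly-linear time algorithms, with applications from spectral sparsification [14] to robust statistics [9]. These solvers are static: when the instance changes, they start again. For positive LPs one can do much better, and we show that the same is true for positive SDPs.

**Positive SDP.** For nonzero $m\times m$ PSD matrices $A_1,\dots,A_n$, consider the dual pair

$$\text{Packing SDP:}\quad \max_{x\ge 0}\Big\{\mathbb 1^Tx \,:\, \sum_i x_iA_i\preceq I\Big\},\tag{1.1}$$

$$\text{Covering SDP:}\quad \min_{Y\succeq 0}\big\{\operatorname{Tr}Y \,:\, A_i\bullet Y\ge 1\ \ \forall i\big\}.\tag{1.2}$$

Here $A\bullet Y=\operatorname{Tr}(AY)$, and $\mathsf{OPT}$ denotes the common optimum. This is the class studied in [2, 11, 16]. Programs with a matrix covering constraint [13] form a different class, which we do not consider.

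**Updates.** A *term* is a nonzero PSD matrix, given either by its nonzero entries or as $QQ^T$ by the nonzero entries of $Q$. Its *size* is the number of these entries. We allow two operations.

- *Insertion:* add a term as a new constraint matrix.
- *Decrease:* replace $A_i$ by $A_i-\Delta$ for a term $\Delta$, with the promise that the result is PSD and nonzero.

Neither operation can lower $\mathsf{OPT}$. Updates arrive in batches, and the first batch is the initial instance. Let $N$ be a known upper bound on $m$ plus the total size of all terms. Let $\kappa\ge2$ bound the ratio of the last value of $\mathsf{OPT}$ to the first. We count arithmetic operations, and $\widetilde O$ hides powers of $\log(N/\varepsilon)$.

**History.** Luby and Nisan [15] gave the first width-independent parallel solver for positive LPs, and Jain and Yao [11] gave the first one for positive SDPs. Allen-Zhu, Lee and Orecchia [2] and Peng, Tangwongsan and Zhang [16] reduced the number of iterations to $\widetilde O(\varepsilon^{-3})$, with nearly-linear work per iteration.

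Bhattacharya, Kiss and Saranurak [6] settled the dynamic problem for LPs. They achieve polylogarithmic amortized time under monotone updates, and they show that under SETH neither amortization nor monotonicity can be dropped. Adil and Saranurak [1] solved the case $n=1$ of the SDP problem under rank-one decreases, through an analysis of the power method. They presented their result as a first step towards dynamic positive SDPs. We know of no earlier algorithm with polylogarithmic update time for general $n$.

| Problem | Paper | Updates | Total work | Depth per batch |
|---|---|---|---|---|
| p/c LP | [6] | monotone | $N/\varepsilon^3$ | – |
| p/c SDP | [2, 16] | none | $N/\varepsilon^6$ | $1/\varepsilon^4$ |
| p/c SDP, $n=1$ | [1] | decreases | $N\log\kappa/\varepsilon^4$ | – |
| p/c SDP | **[this paper]** | insertions, decreases | $N\log\kappa/\varepsilon^6$ | $1/\varepsilon^4$ |

Table 1: Bounds up to logarithmic factors, which in the first row include logarithms of the range of the entries. The second row refers to the $\widetilde O(\varepsilon^{-3})$-iteration algorithms; both papers note that a factor $1/\varepsilon$ can be saved.

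**This Paper.** Our algorithm `DynamicPosSDP` maintains explicit approximate solutions to both (1.1) and (1.2), within the bounds in Table 1 (Theorem 3.2). The updates may depend on all earlier packing solutions. They may not depend on the covering solutions, a restriction that [1] also needs. Our power of $1/\varepsilon$ is larger than in the special cases [1, 6], and we have not optimized it.

We also treat the two updates that lower $\mathsf{OPT}$. Deleting constraints is easy (Proposition 6.1). Increasing a matrix is polynomially hard, already for $n=1$, for algorithms that access the initial matrix through matrix-vector products (Theorem 6.2). Both our algorithm and that of [1] are of this kind.

**Our Techniques.** As in the static solvers, our covering solutions are built from matrices $e^\Psi$, where $\Psi$ is a nonnegative combination of constraints.

THE LP ARGUMENT. For diagonal matrices, raising $\Psi$ never lowers $A_i\bullet e^\Psi$. Each diagonal weight also grows by a factor $1+\varepsilon$ only a few times, and only then must the constraints containing it be notified. For general matrices, a small increase of $\Psi$ can lower $A_i\bullet e^\Psi$ by a large factor, and a sparse change can move every entry of $e^\Psi$. So after repairing one constraint we do not know which others have broken. Moreover, tiny updates can break a large constraint many times.

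OUR APPROACH. We change a weight matrix only when we can afford to reread every constraint that relies on it. Three ideas make this possible.

First, we freeze an accurate weight matrix and cover its deficits with a *crude* solver, which may lose a polylogarithmic factor. When the crude solver runs out of budget, it returns a packing solution that supplies one step of matrix multiplicative weights [3].

Second, the crude solver is a cascade of $O(\log(N/\varepsilon))$ levels with separate weight matrices. A level passes the constraints that it fails to cover to the next level, whose capacity is half as large. It changes its own weights only when the next level overflows. Each change then makes progress on a constant fraction, by size, of what must be reread.

Third, a deep level is recomputed very often, so its matrix $\Psi$ must have a short description. Sparsifying $\Psi$ afterwards would not preserve the numbers $A_i\bullet e^\Psi$. Instead we sample the increments of $\Psi$, in amounts *proportional to the sizes of the constraints*. If such an amount of $A_i$ is too large in spectral norm to be sampled safely, then $A_i$ is cheap enough to be covered on its own.

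The step rule within a level follows [15, 16, 19], and our analysis of the sampling uses Tropp's method [18]. The geometric capacities are reminiscent of Bentley and Saxe [5] and of Clarkson [10].

## 1.1 Roadmap

Section 2 collects the matrix inequalities that we use. Section 3 describes `DynamicPosSDP`, and Section 4 analyzes it given the crude solver. Section 5 constructs and analyzes the crude solver. Section 6 treats updates in the opposite direction.

## 2 Three Tools from Matrix Algebra

We write $\|\cdot\|$ for the spectral norm. Recall that $\operatorname{Tr}e^\Psi$ is monotone in the Loewner order and that $\lambda_{\max}(\Psi)\le\ln\operatorname{Tr}e^\Psi$.

**One Step.** If $0\preceq B\preceq\eta I$, then $B\bullet e^{\Psi+tB}\le e^{\eta t}\,B\bullet e^\Psi$ for all $t\ge0$ [2, Lemma 2.3]. Integrating over $t\in[0,1]$ gives

$$\operatorname{Tr}e^{\Psi+B}\le\operatorname{Tr}e^\Psi+\frac{e^\eta-1}{\eta}\,B\bullet e^\Psi.\tag{2.1}$$

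**Sampling.** The next two lemmas are standard, and we prove them in Appendix A.

**Lemma 2.1.** *Let $0\preceq M_i\preceq I$, and let $\xi_i\in\{0,1\}$ be independent with means $p_i$. Put $X=\sum_i\xi_iM_i$ and $B=\mathbf E X$. For every symmetric $H$,*

$$\mathbf E\operatorname{Tr}e^{H+X}\le\operatorname{Tr}e^{H+2B}\qquad\text{and}\qquad\mathbf E\operatorname{Tr}e^{H-X}\le\operatorname{Tr}e^{H-B/2}.$$

**Sketching.** We store matrices as lists of terms with coefficients. The size of a list is the total size of its terms, and an old version of $A_i$ is a prefix of its list. Sparse vectors are kept in parallel search trees. Thus, if $V$ has $k$ columns, computing $M\bullet VV^T$ takes $\widetilde O(k\cdot\operatorname{size}(M))$ work and $\widetilde O(1)$ depth, even if $\operatorname{size}(M)\ll m$.

"With high probability" means with probability $1-(\varepsilon/N)^c$, where the constant $c$ can be chosen as large as we like.

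**Lemma 2.2.** *Let $\Psi\succeq0$ be a list of size $s$ whose terms are supported on the coordinates $D\subseteq[m]$. Let $E$ be the $D\times D$ block of $e^\Psi$, padded with zeros. Let $K\ge1$ and $\delta\in[\varepsilon,1]$.*

*There is a procedure $\mathtt{Sketch}(\Psi,D,K,\delta)$ with work $\widetilde O((1+s+|D|)K\delta^{-2})$ and depth $\widetilde O(K)$. It returns $Z=VV^T$, where $V$ has $\widetilde O(\delta^{-2})$ columns supported on $D$. For any fixed family of $\mathrm{poly}(N/\varepsilon)$ PSD matrices $M$ that includes $I$, with high probability:*

*(a) $M\bullet Z\le(1+\delta)\,M\bullet E$ for all $M$ in the family;*

*(b) if $\|\Psi\|\le K$, then $M\bullet E\le(1+\delta)\,M\bullet Z$ for all $M$ in the family;*

*(c) if $\|\Psi\|>K$, then $\operatorname{Tr}Z\ge e^K/2$.*

Our family always consists of $I$ and all past and future versions of the constraints in a fixed update sequence. We call a sketch *good* if (a)–(c) hold, and *bad* otherwise.

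## 3 Our Algorithm

We first state the guarantee of the crude solver, which is proved in Section 5. Its inserted constraints may be any PSD lists of terms.

**Lemma 3.1** (Crude Solver). *Let $\beta>0$, and let $S\le\mathrm{poly}(N/\varepsilon)$ be a power of two. Fix a sequence of batches of insertions and decreases. Suppose each constraint arrives with an integer $s_i\ge 1$ that bounds its size at all times, and that $\sum_is_i\le S$. For an explicit $\Gamma=O(\log(2S)\log(2m))$, the algorithm $\mathtt{CoverOrPack}(\beta)$ does one of the following after each batch.*

- *It covers: it holds $Y'\succeq0$ with $A_i\bullet Y'\ge1$ for all $i$ and $\operatorname{Tr}Y'\le\Gamma\beta$.*
- *It packs: it returns $z\ge0$ with $\sum_iz_iA_i\preceq I$ and $\mathbb 1^Tz\ge\beta$, and stops.*

*With high probability it is correct, its total work is $\widetilde O(S)$, and its depth per batch is $\widetilde O(1)$.*

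`DynamicPosSDP` keeps a packing solution $\bar x$ of value $\lambda$. A *stage* tries to improve this value by a factor $1+\varepsilon$. It consists of $R$ *epochs*, each with a frozen matrix $\widehat Y\succeq0$.

Within an epoch, the *deficit* $d_i=1-A_i\bullet\widehat Y\le1$ of a constraint can only grow. If $d_i>\varepsilon$, let $\delta_i$ and $s_i$ be $d_i$ and $\operatorname{size}(A_i)$ rounded up to powers of two. The crude solver then holds a *copy* $A_i/\delta_i$ with size bound $s_i$.

If a batch leaves $(\delta_i,s_i)$ unchanged, its decreases of $A_i$ are divided by $\delta_i$ and forwarded to the copy. Otherwise a new copy is inserted. The old copy stays in the crude solver but receives no further updates. The values of $s_i$ grow geometrically, and $\delta_i$ takes $O(\log\frac1\varepsilon)$ values. Hence we can take $S=O(N\log\frac1\varepsilon)$.

---

**Algorithm 1** `DynamicPosSDP`$(\varepsilon)$

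**Parameters:** $\varepsilon\in(0,1/16]$ and $R=\lceil3\Gamma\ln(2m)/\varepsilon^2\rceil$. Initially $\lambda=0$.

**Whenever a batch arrives:** apply it, and let $i$ minimize $\operatorname{Tr}A_i$. If $1/\operatorname{Tr}A_i>2\lambda$, set $\lambda\leftarrow1/\operatorname{Tr}A_i$ and $\bar x\leftarrow\lambda e_i$, abandon the current stage, and start a new one.

**Stage:**

1. $x\leftarrow0$ and $\beta\leftarrow\varepsilon\lambda/\Gamma$.
2. **Repeat** $R$ times: ⋄ *one epoch*
   - (a) $\Psi\leftarrow\sum_ix_iA_i$ and $Z\leftarrow\mathtt{Sketch}(\Psi,[m],\varepsilon R,\varepsilon)$.
   - (b) $\widehat Y\leftarrow(1+\varepsilon)^4\lambda Z/\operatorname{Tr}Z$. Start a new $\mathtt{CoverOrPack}(\beta)$ on the copies.
   - (c) **While** it covers, publish $\bar x$ and $Y=(\widehat Y+Y')/(1-\varepsilon)$, wait for the next batch, and update the deficits and copies.
   - (d) When it returns $z'$, let $z_i$ be the sum of $z'_c/\delta_c$ over the copies $c$ of $i$, where $\delta_c$ is the scale of copy $c$. Set $x\leftarrow x+\varepsilon z$.
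3. $\lambda\leftarrow(1+\varepsilon)\lambda$ and $\bar x\leftarrow\lambda x/\mathbb 1^Tx$. Start a new stage.

---

The matrix $Y$ is stored as a multiple of $I$ plus a weighted list of sparse factors $VV^T$. The cost of writing these factors is included in our work bound.

> **Theorem 3.2** (Dynamic Positive SDP). *Under insertions and decreases, $\mathtt{DynamicPosSDP}(\varepsilon)$ satisfies the following with probability at least $1-(\varepsilon/N)^c\log\kappa$, for any desired constant $c$.*
> - *After every batch, $\bar x$ is feasible for (1.1), $Y$ is feasible for (1.2), and $\operatorname{Tr}Y\le(1+7\varepsilon)\mathbb 1^T\bar x$.*
> - *The total work is $\widetilde O(N\varepsilon^{-6}\log\kappa)$.*
> - *Every batch is processed in depth $\widetilde O(\varepsilon^{-4})$.*
>
> *This remains true if each batch is chosen as a function of the earlier vectors $\bar x$.*

## 4 Convergence Analysis for the Outer Loop

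**Lemma 4.1** (Covering). *Whenever $Y$ is published, it is feasible and $\operatorname{Tr}Y\le(1+7\varepsilon)\lambda$.*

*Proof.* If $d_i\le\varepsilon$, then $A_i\bullet\widehat Y\ge1-\varepsilon$. Otherwise $A_i\bullet Y'\ge\delta_i\ge d_i$, so $A_i\bullet(\widehat Y+Y')\ge1$. Finally,

$$\operatorname{Tr}Y\le\frac{(1+\varepsilon)^4+\varepsilon}{1-\varepsilon}\,\lambda\le(1+7\varepsilon)\lambda.\qquad\square$$

**Lemma 4.2** (Packing). *Suppose that a stage reaches Line 3, that its sketches are good, and that its crude solvers are correct. Then the new $\bar x$ is feasible.*

*Proof.* Consider the end of an epoch, and let $B=\sum_iz_iA_i$ with the current matrices. Each copy $c$ of $i$ dominates $A_i/\delta_c$, so $B\preceq I$. In particular $\|\Psi\|\le\varepsilon R$ in every epoch. Each copy also satisfies $d_i>\delta_c/2$, so $\sum_iz_id_i\ge\beta/2$.

After Line 2(d) we have $\sum_ix_iA_i\preceq\Psi+\varepsilon B$, because the matrices have only decreased since $\Psi$ was formed. By (2.1) and Lemma 2.2(a,b),

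$$\ln\frac{\operatorname{Tr}e^{\Psi+\varepsilon B}}{\operatorname{Tr}e^\Psi}
\le\varepsilon(1+\varepsilon)\frac{B\bullet e^\Psi}{\operatorname{Tr}e^\Psi}
\le\varepsilon(1+\varepsilon)^3\frac{B\bullet Z}{\operatorname{Tr}Z}
=\frac{\varepsilon\sum_iz_i(1-d_i)}{(1+\varepsilon)\lambda}
\le\frac{\varepsilon\mathbb 1^Tz}{(1+\varepsilon)\lambda}-\frac{\varepsilon^2}{3\Gamma}.$$

Summing over the $R$ epochs gives

$$\Big\|\sum_ix_iA_i\Big\|\le\ln m+\frac{\mathbb 1^Tx}{(1+\varepsilon)\lambda}-\frac{R\varepsilon^2}{3\Gamma}\le\frac{\mathbb 1^Tx}{(1+\varepsilon)\lambda}.\qquad\square$$

*Proof of Theorem 3.2.* First fix the update sequence. The input of a crude solver, continued as if its epoch never ended, is determined by this sequence and by $\widehat Y$. It is therefore independent of that solver's coins. By Lemmas 2.2 and 3.1, each stage succeeds with high probability.

The vector $e_i/\operatorname{Tr}A_i$ is feasible, and feasible packing solutions stay feasible under updates. So correctness follows from Lemmas 4.1 and 4.2.

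The matrix $I/\min_i\operatorname{Tr}A_i$ is feasible for (1.2). Hence, once the arrival rule has been applied, $\mathsf{OPT}/(2m)\le\lambda\le\mathsf{OPT}$. Every completed or abandoned stage multiplies $\lambda$ by at least $1+\varepsilon$. There are thus $O(\varepsilon^{-1}\log(m\kappa))$ stages in total and $O(\varepsilon^{-1}\log(2m))$ in one batch. A union bound gives the stated probability.

A stage has $\widetilde O(\varepsilon^{-2})$ epochs. In an epoch, the sketch takes work $\widetilde O(N\varepsilon^{-3})$ and depth $\widetilde O(\varepsilon^{-1})$. Maintaining the deficits takes work $\widetilde O(N\varepsilon^{-2})$, since each term is evaluated against $\widehat Y$ at most once. The crude solver takes work $\widetilde O(N)$. Multiplying gives the work and depth bounds.

For adaptive updates we use the sketch-switching argument of [4]. Condition on the history up to the start of a stage and on the adversary's coins. The vector $\bar x$ is constant during the stage, so the batches that the adversary sends while $\bar x$ is unchanged form a fixed sequence. Until the stage ends, the real execution agrees with the execution on this sequence. The stage uses fresh coins, so it again succeeds with high probability. $\square$

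## 5 The Crude Solver and Its Analysis

In this section $A_i$ denotes a constraint given to `CoverOrPack`, and $s(\mathcal U)=\sum_{i\in\mathcal U}s_i$. Set

$$K=\lceil4\ln m\rceil+10,\qquad\alpha=\frac1{16K},\qquad L=\log_2S+1,\qquad b_j=\frac S{2^j},\qquad c_{ij}=\frac{\beta s_i}{b_j}.$$

Note that $K\ge\ln(4m)$ and $e^K>400Km$.

Let $\mathcal U_0$ be the set of constraints with $\operatorname{Tr}A_i<m/\beta$. All other constraints are covered by $(\beta/m)I$. For each $i\in\mathcal U_0$ we maintain a *private witness* $(\tau_i,W_i)$ with

$$\|A_i\|\le\tau_i,\qquad W_i\succeq0,\qquad\operatorname{Tr}W_i=1,\qquad A_i\bullet W_i\ge\tau_i/32.\tag{5.1}$$

Level $j\in\{0,\dots,L-1\}$ receives a set $\mathcal U_j$ and holds a matrix $Y_j$. It passes on the set

$$\mathcal U_{j+1}=\{i\in\mathcal U_j\,:\,c_{ij}\tau_i\le1\ \text{ and }\ A_i\bullet Y_j<1\}.\tag{5.2}$$

The level also holds a matrix $\Psi_j$, weights $z_{ij}$ and probabilities $p_{ij}$. Initially, and after each *reset*, we have $\Psi_j=Y_j=0$, $z_{ij}=0$ and $p_{ij}=1/(4S)$. These default values are stored implicitly. A matrix added to $\Psi_j$ is a snapshot and is not affected by later updates. Let $D_j$ be the set of coordinates touched by the terms of $\Psi_j$.

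---

**Algorithm 2** `CoverOrPack`$(\beta)$, processing one batch

1. Apply the updates. Update $\mathcal U_0$ and the private witnesses. As soon as some $\tau_i\le1/\beta$, **return** $\beta e_i$.
2. **For** $j=0,\dots,L-1$, bring $\mathcal U_{j+1}$ up to date. Then, **while** $s(\mathcal U_{j+1})>b_j/2$, take a *step*:
   - (a) For each $i\in\mathcal U_{j+1}$ independently, with probability $p_{ij}$, add $c_{ij}$ to $z_{ij}$ and add $c_{ij}A_i$ to $\Psi_j$.
   - (b) For each $i\in\mathcal U_{j+1}$, set $p_{ij}\leftarrow\min\{1,(1+\alpha)p_{ij}\}$.
   - (c) $Y_j\leftarrow(\beta/m)\,\mathtt{Sketch}(\Psi_j,D_j,K,1)$.
   - (d) If $\operatorname{Tr}Y_j>200K\beta$, reset level $j$. Otherwise, if $\sum_iz_{ij}\ge K\beta$, **return** $(z_{ij}/K)_i$.
   - (e) Recompute $\mathcal U_{j+1}$.
3. Hold $Y'=\frac\beta mI+\sum_{j<L}\big(Y_j+32\sum_{i\in\mathcal U_j}c_{ij}W_i\big)$.

---

Whenever level $j$ is processed we have $s(\mathcal U_j)\le b_j$. Therefore

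$$\sum_{i\in\mathcal U_j}c_{ij}\le\beta,\qquad\sum_iz_{ij}\le(K+1)\beta,\qquad\operatorname{size}(\Psi_j)\le\frac{b_j}\beta\sum_iz_{ij}\le(K+1)b_j.\tag{5.3}$$

The second bound holds because the sum is below $K\beta$ before each step, and a step adds at most $\beta$. In addition, Lemma 2.2(c) and $e^K>400Km$ show that

$$\text{if a good sketch passes the trace test in Line 2(d), then }\|\Psi_j\|\le K.\tag{5.4}$$

The analysis has three steps.

**Step I: Private Witnesses.** This is the one-constraint problem of [1]. We need it only up to a constant factor, and for that there is a short proof.

**Lemma 5.1.** *If all sketches are good, (5.1) can be maintained until $\tau_i\le1/\beta$ using $\widetilde O(1)$ sketches, $\widetilde O(s_i)$ total work and $\widetilde O(1)$ depth per batch. The number $\tau_i$ never increases.*

*Proof.* Let $D$ be the set of coordinates touched by the terms of $A_i$ when $i$ enters $\mathcal U_0$. Later decreases satisfy $0\preceq\Delta\preceq A_i$, so they are also supported on $D$. We work in $\mathbb R^D$.

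Start with $\tau_i=m/\beta$ and $\Psi=0$. Let $W_i$ be $\mathtt{Sketch}(\Psi,D,K,1)$ normalized to trace one, redrawn whenever $\Psi$ changes. Each decrease $\Delta$ updates $A_i\bullet W_i$ in work $\widetilde O(\operatorname{size}\Delta)$. While $A_i\bullet W_i<\tau_i/32$, add a snapshot of $A_i/\tau_i$ to $\Psi$. After $K$ additions, halve $\tau_i$ and set $\Psi=0$.

We must check that halving preserves $\|A_i\|\le\tau_i$. At an addition, Lemma 2.2 gives

$$\frac{A_i\bullet e^\Psi}{\operatorname{Tr}e^\Psi}\le4\,A_i\bullet W_i<\frac{\tau_i}8.$$

By (2.1), $\ln\operatorname{Tr}e^\Psi$ grows by at most $(e-1)/8<1/4$. Every snapshot dominates the current $A_i$. So after $K$ additions,

$$K\|A_i\|/\tau_i\le\|\Psi\|\le\ln m+K/4\le K/2.$$

There are at most $\lceil\log_2m\rceil$ halvings, and $\Psi$ always has size at most $Ks_i$. $\square$

**Step II: Few Resets.** An *attempt* of a level is the period from its initialization or a reset up to the next reset.

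**Lemma 5.2.** *Conditioned on the history before an attempt, the probability that it ends in a reset with no bad sketch drawn so far is at most $1/2$.*

*Proof.* We drop the index $j$, and we stop all processes below once a bad sketch is drawn anywhere in the solver. Before the coins of a step are flipped, its set $\mathcal U=\mathcal U_{j+1}$ is determined. By (5.1) and (5.2), $c_iA_i\preceq I$ for $i\in\mathcal U$. Let

$$B=\sum_{i\in\mathcal U}p_ic_iA_i$$

be the expected increment of $\Psi$. Let $\overline\Psi$ be the sum of the matrices $B$ over the steps taken so far in this attempt.

*The expected increments are small.* By Lemma 2.1, $\operatorname{Tr}\exp(\overline\Psi/2-\Psi)$ is a nonnegative supermartingale that starts at $m$. By the maximal inequality, it ever exceeds $4m$ with probability at most $1/4$.

Consider a step before this happens. By (5.4),

$$\overline\Psi\preceq2\Psi+2\ln(4m)I\preceq4KI.$$

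By Line 2(b), $p_i$ is at most $1/(4S)$ plus $\alpha$ times the sum of its values at the earlier steps of this attempt in which $i$ took part. At those steps $A_i$ was at least as large as it is now. Since $|\mathcal U|\le S$,

$$B\preceq\frac1{4S}\sum_{i\in\mathcal U}c_iA_i+\alpha\overline\Psi\preceq\frac12I.$$

*The potential grows slowly.* Let $\Phi=(\beta/m)\operatorname{Tr}e^\Psi$. Outside the coordinates $D_j$, the matrix $e^\Psi$ is the identity. So for $i\in\mathcal U$, Lemma 2.2(b) gives

$$\frac\beta m\,A_i\bullet e^\Psi\le\frac\beta m\operatorname{Tr}A_i+2\,A_i\bullet Y_j<3.$$

By Lemma 2.1 and (2.1) applied to $2B\preceq I$, the expected increase of $\Phi$ in the step is at most

$$\frac\beta m\big(\operatorname{Tr}e^{\Psi+2B}-\operatorname{Tr}e^\Psi\big)\le\frac{4\beta}m\,B\bullet e^\Psi\le12\sum_{i\in\mathcal U}p_ic_i.$$

The last sum is the expected increase of $\sum_iz_i$. Now consider

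$$\Phi+12\Big((K+1)\beta-\sum_iz_i\Big),$$

stopped when the first supermartingale exceeds $4m$. This is a supermartingale, it is at least $\Phi$ by (5.3), and its initial value is at most $25K\beta$. So it exceeds $100K\beta$ with probability at most $1/4$.

By Lemma 2.2(a), a reset after a good sketch requires $\Phi\ge\operatorname{Tr}Y_j/2>100K\beta$. Hence one of the two events above must occur. $\square$

**Step III: Few Steps.** The next bound is deterministic.

**Lemma 5.3.** *An attempt of level $j$ has $\widetilde O(S/b_j)$ steps in total, and $\widetilde O(1)$ steps in any one batch.*

*Proof.* In each step, the participating constraints have total size more than $b_j/2$. A constraint participates with $p_{ij}<1$ at most $T=\lceil\log_{1+\alpha}(4S)\rceil=\widetilde O(1)$ times. A participation with $p_{ij}=1$ is always sampled, so by (5.3) these participations have total size at most $(K+1)b_j$.

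The number of steps is therefore at most $2TS/b_j+2(K+1)$. Within one batch, all participants lie in the same set $\mathcal U_j$, so $S$ can be replaced by $b_j$ in this count. $\square$

**Putting It Together.**

*Proof of Lemma 3.1.* By Lemma 5.2, with high probability each level makes $O(\log(N/\varepsilon))$ attempts before the first bad sketch. In that case Lemmas 5.1 and 5.3 bound the number of sketches drawn up to the first bad one by $\widetilde O(S)$. With high probability, that many sketches are all good. So we may assume that no sketch is bad and that each level makes $\widetilde O(1)$ attempts.

*Packing.* A vector returned in Line 1 is feasible by (5.1). A vector returned in Line 2(d) is feasible because $\sum_iz_{ij}A_i\preceq\Psi_j\preceq KI$, by (5.4). Both have value at least $\beta$.

*Covering.* In Line 3 we have $s(\mathcal U_L)\le1/2$, so $\mathcal U_L$ is empty. Every $i\in\mathcal U_0$ thus lies in some $\mathcal U_j\setminus\mathcal U_{j+1}$. By (5.2), either $A_i\bullet Y_j\ge1$, or $32c_{ij}A_i\bullet W_i\ge c_{ij}\tau_i>1$. By the trace test and (5.3), $\operatorname{Tr}Y'\le\Gamma\beta$ with

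$$\Gamma=1+L(200K+32).$$

*Work.* For each $j$ and each $i\in\mathcal U_j$ we store $A_i\bullet Y_j$. A decrease $\Delta$ updates all stored numbers for its constraint in work $\widetilde O(\operatorname{size}\Delta)$. When $i$ enters $\mathcal U_j$, we compute its number from scratch in work $\widetilde O(s_i)$.

By (5.3), a step at level $j$ costs $\widetilde O(b_j)$, including the rereading of $\mathcal U_j$. After a step at level $j$, each deeper level $j'$ rereads its whole set when its turn comes, at cost $\widetilde O(b_{j'})$. We charge these costs to the step.

Between two such rereadings, $\mathcal U_{j'}$ only grows, and only constraints updated in the current batch can enter it. The entries in this period cost $\widetilde O(b_{j'})$ in total, which we charge to the preceding rereading or to the initialization.

Each step at level $j$ is thus charged $\widetilde O(b_j)$. By Lemma 5.3, each level is charged $\widetilde O(S)$ in total. The private witnesses also cost $\widetilde O(S)$.

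*Depth.* In one batch, the witnesses are updated in parallel. Then each of the $L$ levels takes $\widetilde O(1)$ steps, each of depth $\widetilde O(1)$. $\square$

## 6 Updates in the Opposite Direction

Two kinds of update lower $\mathsf{OPT}$: deleting a constraint and increasing a matrix. Deletions can be handled by the regularization argument developed for decremental matching [8, 12]. We give the adaptation in Appendix B.

**Proposition 6.1.** *Suppose that constraints are only deleted, and that $\mathsf{OPT}$ falls by a factor of at most $\kappa$. Feasible $x$ and $Y$ with $\operatorname{Tr}Y\le(1+O(\varepsilon))\mathbb 1^Tx$ can be maintained in total work $\widetilde O(N\,\mathrm{poly}(1/\varepsilon)\log\kappa)$, with the success probability of Theorem 3.2.*

Increases behave differently. Take $n=1$, so that $\mathsf{OPT}=1/\lambda_{\max}(A)$. Suppose that the initial matrix $A$ is dense and that there are $O(m)$ rank-one updates, so $N=O(m^2)$. Our algorithm uses a term only through its trace, its support and its products with vectors. Under decreases and for constant $\varepsilon$, it therefore makes $\widetilde O(\log\kappa)$ products with $A$. No such bound is possible under increases.

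> **Theorem 6.2.** *Consider a randomized algorithm that accesses an $m\times m$ PSD matrix $A$ of trace $m$ through at most $q$ adaptive matrix-vector products. It receives at most $m$ explicit updates $+vv^T$, and may otherwise compute without limit. Suppose that on every fixed input, with probability at least $2/3$, it reports the top eigenvalue within a factor $1.02$ after every update. Then $q=\Omega(\sqrt m)$.*

This is an oracle bound, and it does not apply to algorithms that read the entries of $A$. The proof combines the second-moment method with conditional rotation invariance, a standard tool for matrix-vector lower bounds (see, e.g., [7]).

*Proof.* We may assume $m=2d$; for odd $m$, append a diagonal entry 1. Let $r=\lfloor\sqrt d/100\rfloor$, let $U$ be a Haar-random $d\times d$ orthogonal matrix, and put

$$A=\begin{pmatrix}I&U\\U^T&I\end{pmatrix}.$$

Round $t\le r$ adds $\frac1d\operatorname{diag}(H_tH_t^T,G_tG_t^T)$, one column at a time, where $G_t,H_t\in\mathbb R^{d\times r}$. We define the following distributions.

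- Under $\mathbf P_0$, all $G_t$ and $H_t$ have independent standard Gaussian entries.
- Under $\mathbf P_t$, the rounds before $t$ are as in $\mathbf P_0$, and round $t$ is the last. Draw uniform unit vectors $a,b\in\mathbb R^r$ and standard Gaussian $G_t$, $H$ and $\xi\in\mathbb R^d$. With $\rho=1/\sqrt2$, put
$$H_t=H(I-bb^T)+\big(\rho\,UG_ta+\sqrt{1-\rho^2}\,\xi\big)b^T.$$

The *view* before round $t$ consists of the algorithm's coins, the earlier updates, and the earlier queries and answers. It has the same law under $\mathbf P_0$ and $\mathbf P_t$. We prove two claims in Appendix B.

**Claim 6.3.** *Under $\mathbf P_t$, with probability $1-o(1)$, the top eigenvalue is at most $2.66$ before round $t$ and at least $2.85$ after it.*

**Claim 6.4.** *If $q\le r/8$, then $\mathbf P_t(F)\le\sqrt{2\,\mathbf P_0(F)}$ for every event $F$ determined by $(G_t,H_t)$ and the view before round $t$.*

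Let $F_t$ be the event that the algorithm makes a query during round $t$, or that round $t$ is the first round at whose end it reports more than $2.75$. This event does not depend on the answer to any query made in round $t$, so Claim 6.4 applies to it.

At most $q+1$ of the events $F_t$ occur in one execution. If $q+1\le r/8$, then some $t$ has $\mathbf P_0(F_t)\le1/8$, and hence $\mathbf P_t(F_t)\le1/2$. But Claim 6.3 and correctness give $\mathbf P_t(F_t)\ge2/3-o(1)$, a contradiction. $\square$

# Appendix

## A Missing Proofs for Section 2

*Proof of Lemma 2.1.* Lieb's concavity theorem implies that, for independent random symmetric matrices $X_i$,

$$\mathbf E\operatorname{Tr}\exp\Big(H+\sum_iX_i\Big)\le\operatorname{Tr}\exp\Big(H+\sum_i\log\mathbf Ee^{X_i}\Big);$$

apply [18, Corollary 3.3] once for each $i$. Scalar inequalities on the spectrum of $M_i$ give

$$\log\mathbf Ee^{\xi_iM_i}\preceq p_i(e^{M_i}-I)\preceq2p_iM_i,\qquad\log\mathbf Ee^{-\xi_iM_i}\preceq p_i(e^{-M_i}-I)\preceq-\tfrac12p_iM_i.$$

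The lemma follows from the monotonicity of $\operatorname{Tr}\exp$. $\square$

*Proof of Lemma 2.2.* We work in $\mathbb R^D$. Let $f$ be the Taylor polynomial of $e^{t/2}$ of degree $O(K+\log\frac1\delta)$, chosen so that $f(t)^2\ge(1-\delta/4)e^t$ on $[0,K]$. On $[0,\infty)$, the polynomial $f$ is increasing and $f(t)^2\le e^t$.

Return $V=f(\Psi)G$, where $G$ has $k=O(\delta^{-2}\log(N/\varepsilon))$ columns with independent $\mathcal N(0,1/k)$ entries. Horner's rule gives the work and depth bounds.

For PSD $P$ and $\eta\in(0,1)$, the estimate $\operatorname{Tr}(G^TPG)$ is within a factor $1\pm\eta$ of $\operatorname{Tr}P$, except with probability $2e^{-k\eta^2/8}$ [17]. Apply this to $P=f(\Psi)Mf(\Psi)$ with $\eta=\delta/4$. With high probability, $M\bullet Z$ is within a factor $1\pm\delta/4$ of $M\bullet f(\Psi)^2$ for the whole family.

Now (a) follows from $f(\Psi)^2\preceq e^\Psi$. Part (b) follows from $(1-\delta/4)^2\ge1/(1+\delta)$. For (c), we have $\operatorname{Tr}Z\ge(1-\delta/4)f(K)^2\ge e^K/2$. $\square$

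## B Missing Proofs for Section 6

### B.1 Deletions

*Proof of Proposition 6.1.* Theorem 3.2 with a single batch is a static solver. A *phase* starts by computing a feasible $Y$ with $\lambda=\operatorname{Tr}Y\le(1+\varepsilon)\mathsf{OPT}$. This $Y$ stays feasible. Put $h=\lceil\log_2(2n/\varepsilon)\rceil$, $\mu=\varepsilon/(h+1)$, and

$$\varphi(t)=t+\mu\sum_{k=0}^h\min\{t,\lambda2^{-k}\},\qquad F(x)=\sum_i\varphi(x_i).$$

Then $\varphi$ is concave and $t\le\varphi(t)\le(1+\varepsilon)t$. Let $F^*\le(1+\varepsilon)\lambda$ be the maximum of $F$ over the current packing solutions.

Computing $F^*$ is a packing SDP of size $\widetilde O(N)$. Indeed, use one variable for each linear piece of each $\varphi(x_i)$, cap it by a new diagonal entry, and rescale it by its slope. So we can find a feasible $x$ with $F(x)\ge F^*-\varepsilon\mu\lambda/12$.

If $\mathbb 1^Tx<(1-4\varepsilon)\lambda$, we end the phase. In this case $\mathsf{OPT}\le F^*\le(1-2\varepsilon)\lambda$, so there are $O(\varepsilon^{-1}\log\kappa)$ phases. Otherwise we publish $x$ and zero its deleted coordinates. We recompute $x$ once these coordinates total at least $2\varepsilon\lambda$.

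At that time, the deleted coordinates with $x_i\ge\varepsilon\lambda/n$ total at least $\varepsilon\lambda$. For each such value $t=x_i$, some breakpoint $\lambda2^{-k}$ lies in $[t/3,2t/3]$. This gives $\varphi(t/2)\ge\varphi(t)/2+\mu t/6$.

Let $x'$ be the new maximizer, and let $x$ denote the vector as it was computed. Their midpoint was feasible before the deletions, so

$$F^*_{\rm old}\ge F\Big(\frac{x+x'}2\Big)\ge\frac{F(x)+F^*_{\rm new}}2+\frac{\varepsilon\mu\lambda}6.$$

Hence $F^*_{\rm new}\le F^*_{\rm old}-\varepsilon\mu\lambda/4$. The phase continues only if $F^*\ge(1-4\varepsilon)\lambda$ at the recomputation, so it has $O(1/\mu)$ recomputations. $\square$

### B.2 The Eigenvalue Gap

*Proof of Claim 6.3.* After rotating the first $d$ coordinates by $U^T$, the quadratic form of the current matrix is

$$|y+z|^2+y^TPy+z^TQz,\qquad P=\frac1d\sum_\ell U^TH_\ell H_\ell^TU,\qquad Q=\frac1d\sum_\ell G_\ell G_\ell^T.$$

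Before round $t$, we have $P+Q=WW^T/d$ for a standard Gaussian $W$ with at most $2r^2\le d/5000$ columns. The usual bound $\|W\|\le\sqrt d+\sqrt{2r^2}+o(\sqrt d)$ shows that $\|P+Q\|\le\sigma=1.05$ with probability $1-o(1)$. Then also $\|P-Q\|\le\sigma$.

For a unit vector $(y,z)$, put $u=(y+z)/\sqrt2$ and $w=(y-z)/\sqrt2$. The form equals

$$2|u|^2+\tfrac12u^T(P+Q)u+\tfrac12w^T(P+Q)w+u^T(P-Q)w.$$

This is at most $\sigma/2+2|u|^2+\sigma|u||w|\le\sigma/2+1+\sqrt{1+\sigma^2/4}<2.66$.

After round $t$, put $g=G_ta$ and $h=U^TH_tb$. Then $Q\succeq gg^T/d$ and $P\succeq hh^T/d$. The vectors $g$ and $h$ are standard Gaussian with correlation $\rho$. At $y=z=(g+h)/(\sqrt2\,|g+h|)$, with probability $1-o(1)$, the form is at least $2+(1+\rho)/2-o(1)>2.85$. $\square$

### B.3 The Second Moment

*Proof of Claim 6.4.* A query $(y,z)$ reveals $Uz$ and $U^Ty$. Conditioned on the view, $U$ is therefore fixed on a subspace of dimension $k\le2q\le r/4$. By invariance and induction on the queries, it is Haar-distributed among the orthogonal matrices with this restriction. For two conditionally independent copies $U$ and $U'$, we get $U^TU'=I_k\oplus O$, where $O$ is Haar-distributed in dimension $d-k$.

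Given $(U,a,b)$, the pair $(G_t,H_t)$ is jointly Gaussian under $\mathbf P_t$. It has standard marginals and cross-covariance $C=\rho\,(ba^T)\otimes U$. Let $\mathcal L_C$ be its density with respect to an independent pair. Mehler's expansion in Hermite polynomials gives

$$\mathbf E_0[\mathcal L_C\mathcal L_{C'}]=\sum_{\ell\ge0}\operatorname{Tr}\operatorname{Sym}^\ell(C^TC')=\frac1{\det(I-C^TC')}=\frac1{\det(I-\theta U^TU')},$$

where $\theta=\frac12\langle a,a'\rangle\langle b,b'\rangle\in[-\frac12,\frac12]$.

The expectation of $\operatorname{Tr}\operatorname{Sym}^\ell(O)$ is the dimension of the space of orthogonally invariant forms of degree $\ell$. This is one for even $\ell$ and zero for odd $\ell$. Hence

$$\mathbf E_O\det(I-\theta O)^{-1}=(1-\theta^2)^{-1}\le4/3.$$

For the fixed block,

$$(1-\theta)^{-k}\le e^{2k|\theta|}\le\exp\big(\tfrac k2\langle a,a'\rangle^2+\tfrac k2\langle b,b'\rangle^2\big).$$

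The even moments of $\langle a,a'\rangle$ and $\langle b,b'\rangle$ are at most those of $\mathcal N(0,1/r)$. So the right side has expectation at most $(1-k/r)^{-1}\le4/3$.

The likelihood ratio of $(G_t,H_t)$ given the view is the average of $\mathcal L_C$ over $(U,a,b)$. We have shown that its second moment is at most $16/9<2$. The claim follows from Cauchy–Schwarz. $\square$
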